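# The Likelihood of Smooth Diffusion Models: A Worst-Case Computational Transition near Noise Level 1/d

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow ODE of a diffusion model has a computable likelihood, whereas stochastic samplers are evaluated through a lower bound. Hirono, Tanaka and Fukushima proposed to reach the stochastic likelihood by a WKB expansion in the noise level $\mathfrak h$, which acts as Planck's constant. We determine how far this method, or any other, can go in dimension $d$. We consider continuous-time variance-preserving samplers with a fixed horizon, and score models whose spatial derivatives up to a fixed order are bounded independently of $d$.

For $\mathfrak h\le c/d$ and points of norm $O(\sqrt d)$, the expansion of order $k$ has error $O(d(\mathfrak hd)^{k+1})$, given $2k+3$ derivatives. It is computable in polynomial time from one ODE trajectory. For $C\log d/d\le\mathfrak h\le1$ and a large enough derivative bound, every algorithm needs $\exp(\Omega(d/\log d))$ score queries in the worst case to estimate the negative log-likelihood within $cd/\log d$ nats, or even to decide whether noise helps or hurts. This holds for standard Gaussian data. When the network weights are visible, estimation is NP-hard under randomized reductions for $d^{-\gamma}\le\mathfrak h\le1$ with any fixed $\gamma<1$.

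## 1. Introduction

A trained score network defines a family of generative models. The probability flow ODE and the reverse-time SDE (Song et al., 2021b) are its members at noise levels $\mathfrak h=0$ and $\mathfrak h=1$ (Zhang & Chen, 2023). With an imperfect score, different members generate different distributions. Noise improves some trained models and degrades others (Karras et al., 2022).

The natural way to compare the members is the negative log-likelihood (NLL). At $\mathfrak h=0$ it follows from a change of variables along one trajectory (Chen et al., 2018). At $\mathfrak h>0$ the likelihood is an integral over all trajectories, and one reports the evidence lower bound (ELBO) instead.

Hirono et al. (2024) observed that $\mathfrak h$ enters this path integral like Planck's constant. They derived the first term of a Wentzel–Kramers–Brillouin (WKB) expansion of the log-likelihood and used its sign to test whether noise helps. Their computation is two-dimensional and has no remainder estimate. They left open both the extension to high dimension and the analysis of cases where noise hurts.

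We show that the answer depends on the product $\mathfrak hd$. Write $\mathfrak h=d^{-\gamma}$. If $\gamma>1$, finitely many WKB terms give the likelihood of any sufficiently smooth model. If $\gamma<1$, no efficient method works for all such models. The results below concern the smooth model class of Sec. 3.2 at a fixed horizon.

- **WKB works below the threshold.** We prove an expansion to every order with the effective Planck constant $\mathfrak hd$, and compute its coefficients in polynomial time (Theorem 4.1).
- **Every algorithm fails above it.** For each $\mathfrak h\in[C\log d/d,1]$ we construct two models of Gaussian data whose losses and ODE NLLs agree up to an exponentially small error. Noise hurts one and helps the other by $\Omega(d/\log d)$ nats. Telling them apart takes $\exp(\Omega(d/\log d))$ queries (Theorem 5.1).
- **Reading the weights does not remove the obstruction.** For explicit networks, hardness holds for every $\gamma<1$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 5.2). At $\mathfrak h=1$, with a large enough horizon and derivative bound, it is NP-hard to decide whether the ELBO bound on the KL divergence is almost tight or almost entirely slack (Theorem 5.3).

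In the worst case, the WKB method therefore reaches the best possible exponent $\gamma$.

## 2. Related works

**Likelihood of stochastic samplers.** Huang et al. (2021) express the likelihood by the Feynman–Kac formula. Song et al. (2021a) and Albergo et al. (2023) bound the NLL by the score-matching loss, and Dupuis et al. (2026) tighten that bound using regularity of the score model. Chewi et al. (2025) use scores to estimate the density of the *data*. Our object is the density of the *model*, for which we know of no earlier complexity threshold.

**Small-noise expansions.** The closest work is Hirono et al. (2024). Winterhalder (2026) develops a loop expansion for sample observables. In fixed dimension, asymptotic series for viscous Hamilton–Jacobi equations are classical (Fleming & Souganidis, 1986), and our recursion is of that type. Theorem 4.1 adds the dependence on $d$ and the algorithm.

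**When noise helps.** Cao et al. (2023) and Schaeffer et al. (2025) relate the effect of noise to the times at which the score is wrong. Theorem 5.1 shows that no criterion using polynomially many score evaluations can be correct for all smooth models.

**Lower bounds.** Xun & Price (2026) and Wang & Zhang (2026) prove polynomial query lower bounds for sampling, and Gupta et al. (2024) prove hardness of posterior sampling. Hiding a modification from queries and applying a union bound is a standard device, which we also use. Our hard models are built from random waves in the spirit of Berry (1977).

## 3. Likelihood evaluation as a computational problem

### 3.1 Samplers and their likelihoods

After a change of time, the variance-preserving forward process is $\mathrm dx_t=-x_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$ on $[0,T]$. Its marginals are $p_t$, and the prior is $\pi=\mathcal N(0,I_d)$. For a score model $s(x,t)$, put

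$$f^{\rm PF}=-x-s,\qquad f^{\mathfrak h}=f^{\rm PF}-\mathfrak hs .$$

The sampler starts from $x_T\sim\pi$ and runs $\mathrm dx_t=f^{\mathfrak h}\mathrm dt+\sqrt{2\mathfrak h}\,\mathrm d\bar W_t$ backward to time $0$. Its output density is given by the Feynman–Kac formula (Huang et al., 2021):

$$q^{\mathfrak h}(x)=\mathbb E\Big[\pi(X_T)\exp\int_0^T\nabla\!\cdot\! f^{\mathfrak h}(X_t,t)\,\mathrm dt\Big],\qquad \mathrm dX_t=f^{\mathfrak h}\mathrm dt+\sqrt{2\mathfrak h}\,\mathrm dW_t,\quad X_0=x. \tag{1}$$

We write $D_{\mathfrak h}=D_{\rm KL}(p_0\|q^{\mathfrak h})$, which is the NLL minus the entropy of the data. The score-matching loss is

$$\mathcal L=\int_0^T\mathbb E_{p_t}|s-\nabla\log p_t|^2\,\mathrm dt.$$

The ELBO is equivalent to the Girsanov bound (Song et al., 2021a; Albergo et al., 2023)

$$0\le D_{\mathfrak h}\le D_{\rm KL}(p_T\|\pi)+\frac{(1+\mathfrak h)^2}{4\mathfrak h}\,\mathcal L. \tag{2}$$

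### 3.2 Models and access

Let $\|\cdot\|$ be the Euclidean operator norm of a multilinear map. For $K\ge3$, the class $\mathcal M(K,M)$ consists of the models whose derivatives below are continuous and satisfy

$$|s(0,t)|\le M\sqrt d,\qquad \|\nabla^ls\|\le M\ \ (1\le l\le K),\qquad \|\partial_t\nabla^ls\|\le M(\sqrt d+|x|)\ \ (0\le l<K).$$

The numbers $K,M,T$ stay fixed as $d$ grows.

A *query* at $(x,t)$ returns $s$ and its spatial derivatives up to order $K$. An *explicit network* is a circuit of size $d^{O(1)}$ built from sums, products and a fixed finite set of smooth activations. Its weights are rationals or signed square roots of rationals. Running time in the upper bound counts queries and arithmetic operations.

## 4. Log-likelihood below the threshold

Let $\Phi_{t,t'}$ be the flow of $f^{\rm PF}$ from time $t$ to time $t'$. Define

$$u_0(x,t)=\frac1d\Big[\log\pi(\Phi_{t,T}x)+\int_t^T\nabla\!\cdot\! f^{\rm PF}(\Phi_{t,t'}x,t')\,\mathrm dt'\Big],\qquad u_{j+1}(x,t)=\int_t^TS_j(\Phi_{t,t'}x,t')\,\mathrm dt',$$

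where

$$S_j=\frac{\Delta u_j}{d}+\sum_{i=0}^j\nabla u_i\cdot\nabla u_{j-i}-\frac{s\cdot\nabla u_j}{d}-\mathbf 1_{j=0}\frac{\nabla\!\cdot\! s}{d^2}. \tag{3}$$

Thus $d\,u_0(x,0)$ is the ODE log-likelihood, and $d^2u_1(x,0)$ is the first-order correction of Hirono et al. (2024).

**Theorem 4.1.** *Fix $k\ge0$ and $M,T,R>0$. There are $c,C>0$, depending only on these numbers, such that for all $d$, all $s\in\mathcal M(2k+3,M)$, $|x|\le R\sqrt d$ and $0\le\mathfrak h\le c/d$,*

$$\Big|\log q^{\mathfrak h}(x)-d\sum_{j=0}^k(\mathfrak hd)^ju_j(x,0)\Big|\le C\,d\,(\mathfrak hd)^{k+1}. \tag{4}$$

*The approximation in (4) can be computed to accuracy $\delta\in(0,1]$ with $Cd^{3/2}/\delta$ queries along one discretized probability flow trajectory and $Cd^{O(k+1)}/\delta$ arithmetic operations.*

Appendix A contains the proof. No accuracy of the score is assumed.

For $\mathfrak h=d^{-\gamma}$ with $\gamma>1$, the order $k=\lfloor1/(\gamma-1)\rfloor$ gives error $o(1)$ in polynomial time. Averaging over samples then gives the NLL for data in a ball of radius $O(\sqrt d)$, and also for standard Gaussian data.

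The parameter $\mathfrak hd$ has a simple meaning. Noise moves a path a distance of order $\sqrt{\mathfrak hd}$, while the model varies on the unit scale. When $\mathfrak hd$ is small, derivatives along the classical path describe every path that contributes to (1).

## 5. Log-likelihood above the threshold

In this section the data are standard Gaussian, $p_0=\pi$. The true score is then $-x$, and the prior is exact.

### 5.1 Deciding whether noise helps

**Theorem 5.1.** *Fix $K\ge3$ and $T\ge1$. There are $M,C,c,\kappa>0$ with the following property. Let $d$ be large, $n=\lfloor d/\log d\rfloor$ and $C/n\le\mathfrak h\le1$. Then there are a model $s_+$ and a random model $s_-$ in $\mathcal M(K,M)$ such that (i) and (ii) hold for every realization of $s_-$, and (iii) holds for its law.*

*(i) Both losses are at most $C\mathfrak hn$. The two losses differ by at most $e^{-cn}$, and so do the two values of $D_0$.*

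*(ii) Noise hurts $s_+$ and helps $s_-$:*

$$D_{\mathfrak h}(s_+)\ge D_0(s_+)+\kappa n,\qquad D_{\mathfrak h}(s_-)\le D_0(s_-)-\kappa n.$$

*Moreover, $\log q^{\mathfrak h}_-(x)-\log q^{\mathfrak h}_+(x)\ge2\kappa n$ outside a set of data probability $o(1)$.*

*(iii) For any adaptive randomized algorithm making at most $e^{cn}$ queries, the output laws on $s_+$ and $s_-$ are within $e^{-cn}$ in total variation.*

Appendices B and C contain the proof. Estimating the NLL within $\kappa n/2$ therefore takes more than $e^{cn}$ queries, and so does estimating the log-likelihood of a typical data point. By (2) and (i), both models satisfy $0\le D_{\mathfrak h}\le Cn$. An algorithm with fewer queries can thus shrink the interval supplied by the ELBO by at most a constant factor.

The construction has two parts. The first is a smooth score error that pushes samples up the gradient of a random wave. It moves them only a distance $O(\sqrt{\mathfrak hn})$, yet it lowers the density at typical points by a factor $e^{-\Omega(n)}$.

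The second part switches this error off on the high peaks of another, hidden wave. A query almost never lands on a peak. A noisy path from a typical point reaches one with a probability that is exponentially small, but far larger than the depletion factor. These rare paths, which no query reveals, then raise the likelihood exponentially.

### 5.2 Explicit networks

**Theorem 5.2.** *Fix $K\ge3$, $T\ge1$ and $0\le\gamma<1$. There are $M,\kappa>0$ with the following property. Let $\mathfrak h(d)\in[d^{-\gamma},1]$ be rational and computable in time polynomial in $d$. Suppose a randomized polynomial-time algorithm estimates $D_{\mathfrak h(d)}$ within $\kappa\lfloor d/\log d\rfloor$, with probability at least $2/3$, for every explicit network in $\mathcal M(K,M)$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

For the standard reverse-time SDE, (2) reads $0\le D_1\le\mathcal L$. Here the constant factor and the logarithm can both be removed.

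**Theorem 5.3.** *For every $K\ge3$ and $\delta\in(0,1/2)$ there are $M,T$ for which the following problem is NP-hard. Given an explicit network in $\mathcal M(K,M)$ with $\mathcal L\ge d/3$, distinguish*

$$D_1\ge(1-\delta)\mathcal L\qquad\text{from}\qquad D_1\le\delta\mathcal L .$$

Both theorems are proved in Appendix D.

## 6. Conclusions

For smooth score models, the worst-case cost of likelihood evaluation changes from polynomial to nearly exponential at $\mathfrak h=d^{-1+o(1)}$. Below this level, the WKB expansion is accurate and efficient. Above it, paths far from the classical one can determine the likelihood, and even the sign of the effect of noise.

**Limitations.** The lower bounds use models constructed for each $\mathfrak h$, and trained networks may have structure that makes them easier. The constants in Theorem 4.1 grow quickly with $k$, $M$ and $T$, so we make no claim of practical efficiency. We do not settle the window between $c/d$ and $C\log d/d$, and we do not treat discretized samplers.

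## A. The WKB expansion in high dimension

This appendix proves Theorem 4.1. Put $\lambda=\mathfrak hd\le1$. The case $\mathfrak h=0$ of (4) is the change-of-variables formula, so assume $\mathfrak h>0$.

### A.1 Bounds on the coefficients

Call a function *$l$-tame* if, for every $R'$, its spatial derivatives of orders $0,\dots,l$ are bounded on $\{|x|\le R'\sqrt d\}\times[0,T]$ by a constant depending only on $k,M,T,R'$.

Grönwall's inequality gives $|\Phi_{t,t'}x|\le C(\sqrt d+|x|)$. Applied to the differentiated flow equation, it also gives $\|\nabla^l\Phi_{t,t'}\|\le C$ for $1\le l\le2k+3$. No factor of $d$ appears, because the chain and product rules have a bounded number of terms and operator norms are submultiplicative. Hence composition with $\Phi$ and integration in time preserve tameness.

A $d\times d$ matrix $B$ satisfies $|\operatorname{tr}B|\le d\|B\|$. Therefore

$$\|\nabla^l(d^{-1}\nabla\!\cdot\! v)\|\le\|\nabla^{l+1}v\|,\qquad\|\nabla^l(d^{-1}\Delta u)\|\le\|\nabla^{l+2}u\|.$$

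Also, $d^{-1}\log\pi$ and $s/d$ are $(2k+3)$-tame. It follows that $u_0$ is $(2k+2)$-tame. By (3) and induction, $u_j$ is $(2k+2-2j)$-tame for $j\le k$.

### A.2 The remainder

Let $\tilde u=\sum_{j\le k}\lambda^ju_j$ and $\tilde q=e^{d\tilde u}$. Then $\tilde q(\cdot,T)=\pi$. Direct differentiation gives

$$\big(\partial_t+f^{\mathfrak h}\!\cdot\!\nabla+\mathfrak h\Delta+\nabla\!\cdot\! f^{\mathfrak h}\big)\tilde q=d\,\mathcal E\,\tilde q,$$

where the last term in parentheses acts by multiplication and

$$\mathcal E=\partial_t\tilde u+f^{\rm PF}\!\cdot\!\nabla\tilde u+\frac{\nabla\!\cdot\! f^{\rm PF}}d+\lambda\Big[\frac{\Delta\tilde u}d+|\nabla\tilde u|^2-\frac{s\cdot\nabla\tilde u}d-\frac{\nabla\!\cdot\! s}{d^2}\Big].$$

Set $S_{-1}=d^{-1}\nabla\!\cdot\! f^{\rm PF}$. By construction,

$$(\partial_t+f^{\rm PF}\!\cdot\!\nabla)u_j=-S_{j-1}. \tag{5}$$

All terms of order at most $k$ in $\lambda$ therefore cancel, leaving

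$$\mathcal E=\lambda^{k+1}S_k+\sum_{i,j\le k,\ i+j>k}\lambda^{i+j+1}\nabla u_i\cdot\nabla u_j .$$

By A.1, $|\mathcal E|\le C\lambda^{k+1}$ and $e^{-Cd}\le\tilde q\le e^{Cd}$ on any fixed ball $|x|\le R'\sqrt d$.

Let $X$ be the process in (1). By Grönwall's inequality, we can choose $R'>R$ so that $X$ reaches the boundary of this ball only if $\sqrt{2\mathfrak h}\sup_{t\le T}|W_t|\ge\sqrt d$. Doob's inequality for $\exp(|W_t|^2/4T)$ bounds the probability of this exit by $2^{d/2}e^{-d/(8\mathfrak hT)}$.

By Itô's formula, the process

$$\tilde q(X_t,t)\exp\int_0^t(\nabla\!\cdot\! f^{\mathfrak h}-d\,\mathcal E)(X_{t'},t')\,\mathrm dt',$$

stopped at the exit time, is a bounded martingale. Let $I$ be the contribution to (1) of the paths that do not exit. Since $|\nabla\!\cdot\! f^{\mathfrak h}|\le Cd$ and $\pi\le1$, we obtain

$$q^{\mathfrak h}(x)=I+I_1,\qquad\tilde q(x,0)=e^{\xi}I+I_2,$$

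with $|\xi|\le Cd\lambda^{k+1}$ and $0\le I_1,I_2\le e^{Cd-d/(8\mathfrak hT)}$.

If $c$ is small enough, then $e^{|\xi|}I_i/\tilde q(x,0)\le e^{-d/(16\mathfrak hT)}\le1/2$ for $i=1,2$. Hence

$$|\log q^{\mathfrak h}(x)-\log\tilde q(x,0)|\le|\xi|+2e^{-d/(16\mathfrak hT)}\le Cd\lambda^{k+1},$$

which is (4).

### A.3 Computation along one trajectory

Let $x_t=\Phi_{0,t}x$, and let $U_{j,l}(t)=\nabla^lu_j(x_t,t)$ for $0\le j\le k$ and $0\le l\le2(k-j)$. Differentiating (5) gives

$$\dot U_{j,l}=-\nabla^lS_{j-1}-\big[\nabla^l(f^{\rm PF}\!\cdot\!\nabla u_j)-f^{\rm PF}\!\cdot\!\nabla\nabla^lu_j\big].$$

The bracket involves only $U_{j,l'}$ with $l'\le l$. The first term involves only $U_{j',l'}$ with $j'<j$ and $l'\le l+2$. The system is therefore closed. It has $O(d^{2k})$ scalar unknowns, and its coefficients use derivatives of $s$ of order at most $2k+1$. Its terminal values are $U_{0,l}(T)=d^{-1}\nabla^l\log\pi(x_T)$, and zero for $j\ge1$.

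Compute $x_t$ forward and then $U$ backward by Euler's method with $N_{\rm step}$ steps. Since $|\dot x_t|,|\ddot x_t|\le C\sqrt d$, the trajectory has error at most $C\sqrt d/N_{\rm step}$.

In operator norms, the exact $U$ is bounded by A.1. Within unit distance of the exact solution, the right-hand side is $C$-Lipschitz in $(U,x)$ and $C\sqrt d$-Lipschitz in $t$. The discrete Grönwall inequality thus bounds the error in $U$ by $C\sqrt d/N_{\rm step}$. Taking $N_{\rm step}=\lceil Cd^{3/2}/\delta\rceil$ proves the theorem. ∎

For the remark on Gaussian data, note that (1) and Jensen's inequality give $|\log q^{\mathfrak h}(x)|\le C(d+|x|^2)$. Points with $|x|>2\sqrt d$ thus contribute $e^{-\Omega(d)}$ to the NLL. The remaining points are averaged by Monte Carlo with polynomially many samples.

## B. Tools for the lower bounds

From now on $p_0=\pi$ and $s=-x+\varepsilon(x,t)$. Constants and $o(1)$ terms are uniform in $\mathfrak h$.

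Fix a smooth nondecreasing $\Theta$ with $\Theta(z)=0$ for $z\le-1$ and $\Theta(-z)=1-\Theta(z)$. The bump $\zeta(r)=2\Theta'(2r-1)$ is supported in $[0,1]$, is symmetric about $1/2$, and has integral $1$.

### B.1 Change of measure

Data processing gives, for probability measures $\mu,\mu'$ and an event $E$,

$$\mu(E)\log\frac1{\mu'(E)}\le D_{\rm KL}(\mu\|\mu')+\log2. \tag{6}$$

In the generative direction, the sampler has drift $-\mathfrak hx+(1+\mathfrak h)\varepsilon$. Let $Q$ be its path law, and let $P$ be the path law for $\varepsilon=0$. The law $P$ is that of a stationary, reversible Ornstein–Uhlenbeck process. Conditioned on the output $x_0=x$ and read in increasing $t$, it solves

$$\mathrm dx_t=-\mathfrak hx_t\,\mathrm dt+\sqrt{2\mathfrak h}\,\mathrm dW_t .$$

Call this conditional law $P_x$. For bounded $\varepsilon$, define

$$\Gamma=\frac{(1+\mathfrak h)^2}{2\mathfrak h}\int_0^T\sup_x|\varepsilon|^2\,\mathrm dt,\qquad w(x)=P_x\big(\varepsilon(x_t,t)=0\text{ for all }t\big).$$

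**Lemma B.1.** *For every path event $E$ and every measurable $G\subset\mathbb R^d$:*

*(a) $Q(E)\le e^{\Gamma/2}P(E)^{1/2}$.*

*(b) $q^{\mathfrak h}\ge\pi w$ almost everywhere.*

*(c) $D_{\mathfrak h}\le\int_G\pi\log(1/w)+\sqrt\Gamma+\Gamma\,\pi(G^c)/2$.*

*Proof.* By Girsanov's theorem, $Z=\mathrm dQ/\mathrm dP=\exp(\mathcal N-\langle\mathcal N\rangle/2)$. Here $\mathcal N$ is the terminal value of a continuous $P$-martingale started at $0$, and $\langle\mathcal N\rangle\le\Gamma$. Hence $\mathbb E_PZ^2\le e^\Gamma$, and Cauchy–Schwarz gives (a).

Next, $q^{\mathfrak h}(x)/\pi(x)=\mathbb E_P[Z\mid x_0=x]$. On paths along which $\varepsilon$ vanishes we have $\langle\mathcal N\rangle=0$, so $Z=1$. This gives (b).

For (c), use (b) on $G$. On $G^c$, Jensen's inequality gives $\log(\pi/q^{\mathfrak h})\le\mathbb E_P[|\mathcal N|\mid x_0]+\Gamma/2$, and $\mathbb E_P|\mathcal N|\le\sqrt\Gamma$. ∎

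### B.2 Random waves

Put $n=\lfloor d/\log d\rfloor$ and $\omega=\sqrt{n/d}$. Choose $\sigma_1,\dots,\sigma_N\in\{\pm1\}^d$ so that a uniformly chosen $\sigma_j$ has $(2K+2)$-wise independent uniform coordinates. Such a list with $N=d^{O(K)}$ is constructible in polynomial time (Alon et al., 1986). With independent uniform signs $a_j,a_j'$, define

$$\phi(y)=\frac1{\sqrt{nN}}\sum_{j=1}^N\big[a_j\cos(\omega\sigma_j\!\cdot\! y)+a_j'\sin(\omega\sigma_j\!\cdot\! y)\big].$$

Then $\Delta\phi=-n\phi$.

We use two standard inequalities for a vector $a$ of independent uniform signs. Hoeffding's inequality says that a linear form in $a$ with variance $V$ is at least $z>0$ with probability at most $e^{-z^2/2V}$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) says that

$$\Pr(|a^\top Ba-\operatorname{tr}B|>z)\le2\exp\big(-c\min\{z^2/\|B\|_{\rm HS}^2,\ z/\|B\|\}\big).$$

**Lemma B.2.** *For fixed $y$ and $v$, the quantities $\phi(y)$ and $v\cdot\nabla\phi(y)$ are linear forms in the signs, with variances $1/n$ and $|v|^2/d$. Also,*

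$$\Pr\big(\big||\nabla\phi(y)|^2-1\big|>z\big)\le2e^{-cd\min(z,z^2)}. \tag{7}$$

*With probability $1-o(1)$,*

$$\sup_y\|\nabla^l\phi(y)\|\le C\qquad(2\le l\le K+1). \tag{8}$$

*Proof.* The variances follow from $N^{-1}\sum_j\sigma_j\sigma_j^\top=I$. In particular, $\nabla\phi(y)$ is the image of the sign vector under a matrix $F$ with $FF^\top=I/d$. Hanson–Wright with $B=F^\top F$ gives (7).

For unit vectors $v_1,\dots,v_l$, let $g(y)=\nabla^l\phi(y)[v_1,\dots,v_l]$. Limited independence gives $N^{-1}\sum_j(\sigma_j\cdot v_i)^{2l}\le(2l-1)!!$. By Hölder's inequality, $g(y)$ has variance at most

$$C\omega^{2l}/n=C\omega^{2l-2}/d\le C/(d\log d).$$

For any fixed $C'$, Hoeffding's inequality therefore bounds $|g(y)|$ by a constant, except with probability $e^{-C'd\log d}$.

In each coordinate $g$ is a sinusoid of frequency $\omega$, so $|\partial_ig|\le\omega\sup|g|$. Thus $\sup|g|$ is at most twice the maximum of $|g|$ on a uniform grid of $(7d)^d$ points in one period cell. Restricting each $v_i$ to a $1/(2l)$-net of size at most $(5l)^d$ loses another factor of two. A union bound proves (8). ∎

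The bound (8) omits $l=1$, so we normalize:

$$\nu=\frac{\nabla\phi}{\sqrt{1+|\nabla\phi|^2}},\qquad\hat\phi=\frac{\phi}{\sqrt{1+|\nabla\phi|^2}}.$$

The map $z\mapsto z/\sqrt{1+|z|^2}$ has derivatives bounded independently of dimension. Each derivative of $(1+|z|^2)^{-1/2}$ is at most a constant times that function. So (8) and the chain rule give

$$|\nu|\le1,\qquad\|\nabla^l\nu\|\le C,\qquad\|\nabla^l\hat\phi\|\le C(1+|\hat\phi|)\qquad(1\le l\le K). \tag{9}$$

## C. The query lower bound

This appendix proves Theorem 5.1. We choose small positive rational constants in the order $\alpha,\delta_0,t_0,\kappa,\beta$, and then take $d$ large.

### C.1 The visible error

Assume $1/(t_0n)\le\mathfrak h\le1$. Put

$$\eta=\mathfrak ht_0,\qquad\rho=\sqrt{\eta n}\ge1,\qquad y=x/\rho,\qquad r=t/t_0.$$

For $\theta\in[0,1]$, define

$$\varepsilon^\theta(x,t)=\frac{\alpha\rho}{(1+\mathfrak h)t_0}\big[\zeta(r-1)-\theta\zeta(r-2)\big]\,\nu(y). \tag{10}$$

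This error vanishes unless $t_0\le t\le3t_0$. On the event (8), we have $\|\nabla^l\varepsilon^\theta\|\le C\rho^{1-l}$ for $0\le l\le K$, and the time derivatives satisfy the same bound. The model therefore lies in $\mathcal M(K,M)$ for a constant $M$.

For small $\alpha$ we have $\Gamma\le\alpha^2n\int\zeta^2\le n$, and hence $\mathcal L\le2\mathfrak hn$.

In the generative time $\tau=3-r\in[0,3]$, the sampler reads

$$\mathrm dy_\tau=\big[-\eta y_\tau+\alpha z(\tau)\nu(y_\tau)\big]\mathrm d\tau+\sqrt{2/n}\,\mathrm dW_\tau,\qquad z(\tau)=\zeta(\tau-1)-\theta\zeta(\tau).$$

It starts from $\rho y_0\sim\pi$ and outputs $\rho y_3$. We identify sets of points $x$ with the corresponding sets of points $y$.

### C.2 Depletion of typical points

Let $A=\{|\phi|\le\alpha/100,\ |\nabla\phi|\ge3/4\}$.

**Lemma C.1.** *With probability $1-o(1)$ over $\phi$, the bound (8) holds, $\pi(A^c)\le e^{-5\kappa n}$, and*

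$$q^{\mathfrak h}(A)\le e^{-5\kappa n}\ \text{ for all }\theta\in[0,1],\qquad q^0(A)\le e^{-5\kappa n}\ \text{ for }\theta=0 .$$

*In these cases the corresponding KL divergences are at least $4\kappa n$.*

*Proof.* Lemma B.2 and Markov's inequality give $\pi(A^c)\le e^{-c\alpha^2n}$ with probability $1-o(1)$.

*Step 1: the gradient is typical along the path.* Put

$$g(y)=\big||\nabla\phi(y)|^2-1\big|+\eta\,|y\cdot\nabla\phi(y)|,\qquad J=\int_0^3g(y_\tau)\,\mathrm d\tau .$$

Under $P$, the path is independent of $\phi$. For each $\tau$, we have $|y_\tau|^2\le2d/(\eta n)$ except with probability $e^{-cd}$. At such a point, $\eta\,y\cdot\nabla\phi$ has variance at most $2t_0/n$. Jointly over $\phi$ and the path, Lemma B.2 therefore gives $\mathbb Eg(y_\tau)^2\le C$ and

$$\Pr(g(y_\tau)>\delta_0)\le3e^{-c\delta_0^2d}+2e^{-\delta_0^2n/(16t_0)} .$$

Take $t_0\le\delta_0^2/128$. If $J>6\delta_0$, then $\int_0^3(g-\delta_0)_+\,\mathrm d\tau>3\delta_0$. Markov's inequality, Cauchy–Schwarz and $d/n\to\infty$ now give $\mathbb E_\phi P(J>6\delta_0)\le e^{-3n}$.

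So $P(J>6\delta_0)\le e^{-2n}$ with probability $1-o(1)$ over $\phi$. For such a wave, Lemma B.1(a) gives $Q(J>6\delta_0)\le e^{-n/2}$ simultaneously for all $\theta$.

*Step 2: the stochastic sampler leaves $A$.* Since $\Delta\phi=-n\phi$, Itô's formula under $Q$ gives

$$e^3\phi(y_3)=\phi(y_0)+\int_0^3e^\tau\big[\alpha z\,\nu\!\cdot\!\nabla\phi-\eta\,y\!\cdot\!\nabla\phi\big]\mathrm d\tau+\mathcal N',$$

where the martingale term satisfies $\langle\mathcal N'\rangle\le2e^6(3+J)/n$.

The function $v\mapsto v/\sqrt{1+v}$ is 1-Lipschitz on $[0,\infty)$, so $|\nu\cdot\nabla\phi-2^{-1/2}|\le\big||\nabla\phi|^2-1\big|$. Also,

$$\int_0^3e^\tau z\,\mathrm d\tau=(e-\theta)\int_0^1e^\tau\zeta\,\mathrm d\tau\ge e-1 .$$

The drift integral is thus at least $1.2\alpha-CJ$. Choose $\delta_0\le1/6$ so that this is at least $\alpha$ whenever $J\le6\delta_0$.

If $y_0\in A$, $J\le6\delta_0$ and $\mathcal N'\ge-\alpha/2$, then $\phi(y_3)\ge0.49e^{-3}\alpha>\alpha/100$, so $y_3\notin A$. The exponential martingale inequality gives

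$$q^{\mathfrak h}(A)\le\pi(A^c)+e^{-n/2}+e^{-\alpha^2n/(64e^6)} .$$

*Step 3: the ODE leaves $A$ when $\theta=0$.* The ODE sampler of the same model is $\dot y=\alpha(1+\mathfrak h)^{-1}z(\tau)\nu(y)$. It moves each point by at most $\alpha$. For small $\alpha$, (8) shows that a trajectory starting in $A$ keeps $|\nabla\phi|\ge1/2$, and hence $\nu\cdot\nabla\phi\ge1/5$. Along it, $\phi$ increases by at least $\alpha/10$. Therefore $q^0(A)\le\pi(A^c)$.

Take $\kappa$ to be a small multiple of $\alpha^2$. The last assertion of the lemma follows from (6). ∎

Fix a wave $\phi$ satisfying Lemma C.1. At $\theta=1$ the ODE follows $-\nu$ and then $+\nu$ for equal times, so $D_0=0$. At $\theta=0$ we have $D_0\ge4\kappa n$. The change-of-variables formula reads

$$\log\frac{q^0(x)}{\pi(x)}=\int_0^T\big[x_t\cdot\varepsilon-\nabla\!\cdot\!\varepsilon\big](x_t,t)\,\mathrm dt,\qquad\dot x_t=-\varepsilon(x_t,t),\quad x_0=x. \tag{11}$$

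By dominated convergence, $D_0$ is continuous in $\theta$. Choose $\theta$ with $D_0=2\kappa n$, and set $s_+=-x+\varepsilon^\theta$. Then $D_{\mathfrak h}(s_+)\ge4\kappa n$.

### C.3 The hidden switch

Let $\psi$ be an independent copy of the random wave, and let $b=\beta e^{-8}/96$. Define

$$\chi(x,t)=\Theta\big(\hat\psi(e^{\mathfrak ht}x/\rho)/b-2\big),\qquad s_-=-x+(1-\chi)\varepsilon^\theta .$$

Thus $\chi=0$ where $\hat\psi\le b$, and $\chi=1$ where $\hat\psi\ge3b$.

Suppose $\psi$ satisfies (8). By (9), $\|\nabla^l\chi\|\le C\rho^{-l}$ for $l\le K$, and $\|\partial_t\nabla^l\chi\|\le C\rho^{-l}(1+|x|/\rho)$ for $l<K$. So $s_-\in\mathcal M(K,M)$ after enlarging $M$. The bounds on $\Gamma$ and $\mathcal L$ still hold.

**Lemma C.2.** *With probability $1-o(1)$ over $\psi$, there is a set $G$ with $\pi(G^c)=o(1)$ on which the function $w$ of $s_-$ satisfies $\log(1/w)\le\beta^2n/2+2\log2$.*

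*Proof.* Let $B$ be Brownian motion with generator $\Delta/n$. Under $P_x$, the process $e^{\mathfrak ht}x_t/\rho$ has the law of $y+B_u$, where $u=(e^{2\eta r}-1)/(2\eta)$. Since $\eta\le1/20$, the interval $r\in[1,3]$ maps into $u\in[1,4]$. Hence

$$w(x)\ge\Pr\big(\hat\psi(y+B_u)\ge3b\text{ for all }u\in[1,4]\big). \tag{12}$$

Let $G$ consist of the points $y$ with

$$|\nabla\psi(y)|\ge\tfrac12,\qquad\mathbb E_B|\nabla\psi(y+B_4)|^2\le2,\qquad\mathbb E_B\,\psi(y+B_4)^2\le n^{-1/2}.$$

At every fixed point, Lemma B.2 gives $\mathbb E_\psi\big||\nabla\psi|^2-1\big|=O(d^{-1/2})$ and $\mathbb E_\psi\psi^2=1/n$. By Markov's inequality, each $y$ lies outside $G$ with probability $o(1)$, uniformly in $y$. So $\pi(G^c)=o(1)$ with probability $1-o(1)$.

Fix such a $\psi$ that also satisfies (8). Fix $y\in G$, and put $v=\nabla\psi(y)/|\nabla\psi(y)|$. Since $\Delta\psi=-n\psi$, both $e^u\psi(y+B_u)$ and $e^u\nabla\psi(y+B_u)$ are martingales. Doob's inequality gives the following bounds, each simultaneously for all $u\le4$.

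- We have $|\psi(y+B_u)|\le n^{-1/8}$, except with probability $o(1)$.
- We have $|\nabla\psi(y+B_u)|\le3e^4$, except with probability $2/9$.
- We have $e^uv\cdot\nabla\psi(y+B_u)\ge1/4$, except with probability $O(1/n)$. This martingale starts at or above $1/2$, and its quadratic variation is $O(1/n)$ by (8).

With probability at least $1/2$, all three hold. For small $\beta$ and large $d$, Taylor's formula and (8) then give

$$\psi(y+B_u+\beta v)\ge-n^{-1/8}+\tfrac14e^{-4}\beta-C\beta^2\ge\tfrac18e^{-4}\beta,$$

$$|\nabla\psi(y+B_u+\beta v)|\le4e^4-1 .$$

Consequently $\hat\psi(y+B_u+\beta v)\ge3b$ for all $u\le4$.

The shifted path $B_u+\beta v\min(u,1)$ therefore satisfies the event in (12) with probability at least $1/2$. By the Cameron–Martin formula, its law has KL divergence $\beta^2n/4$ from the law of $B$. Inequality (6) completes the proof. ∎

Choose $\beta^2\le\kappa/2$. Lemma B.1(c) gives

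$$D_{\mathfrak h}(s_-)\le\kappa n/4+o(n)\le\kappa n/2. \tag{13}$$

Lemma B.1(b) gives $q_-^{\mathfrak h}/\pi\ge e^{-\kappa n}$ almost everywhere on $G$. Lemma C.1 and Markov's inequality give $q_+^{\mathfrak h}/\pi\le e^{-3\kappa n}$ outside a set of $\pi$-measure $o(1)$. This proves the pointwise assertion in (ii).

### C.4 Indistinguishability

The two models agree, with all derivatives, outside the closed set

$$H=\{(x,t):\hat\psi(e^{\mathfrak ht}x/\rho)\ge b\}.$$

Since $\hat\psi\ge b$ implies $\psi\ge b$, Hoeffding's inequality gives, for every fixed $(x,t)$,

$$\Pr{}_\psi\big((x,t)\in H\big)\le e^{-b^2n/2}. \tag{14}$$

The expected absolute difference of the two losses is thus at most $Cd\,e^{-b^2n/2}$.

Let $\ell(x)$ be the time that the trajectory (11) of $s_+$ spends in $H$. This trajectory does not depend on $\psi$, so $\mathbb E_\psi\ell(x)\le Te^{-b^2n/2}$. When $\psi$ satisfies (8), Grönwall's inequality shows that the trajectories of $s_+$ and $s_-$ stay within $C\sqrt d\,\ell(x)$ of each other.

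Both trajectories stay within $C\sqrt d$ of $x$. In that ball, the integrands of (11) and their Lipschitz constants are at most $Cd(1+|x|)$. Hence

$$|\log q^0_+(x)-\log q^0_-(x)|\le Cd^{3/2}(1+|x|)\,\ell(x).$$

Integrating in $x$ and applying Markov's inequality proves (i) with probability $1-o(1)$ over $\psi$.

Now condition $\psi$ on this event, on (8), and on the conclusion of Lemma C.2. Then (i) always holds. Assertion (ii) follows from (i), (13), $D_0(s_+)=2\kappa n$ and $D_{\mathfrak h}(s_+)\ge4\kappa n$. The conditioning at most doubles the probability in (14).

Finally, fix the random seed of an algorithm and run it on $s_+$. Its queries do not depend on $\psi$. Unless one of them lies in $H$, its run on $s_-$ is identical. With at most $e^{cn}$ queries, the two runs differ with probability at most $2e^{cn-b^2n/2}$. This is at most $e^{-cn}$ for $c\le b^2/8$ and large $d$, which proves (iii). ∎

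## D. Hardness for explicit networks

### D.1 A switch that encodes a formula

Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. Feige (1998, Proposition 2.1.2) shows that, for some $\gamma_0>0$, it is NP-hard to distinguish the following two cases.

- **YES:** the formula is satisfiable.
- **NO:** every assignment satisfies at most a fraction $1-\gamma_0$ of the clauses.

We may take $\gamma_0\le1/16$ to be rational.

Take such a formula with $m\le d$ variables. Let $V(x)$ be the expected fraction of satisfied clauses when variable $i$ is true with probability $\Theta(x_i)$, independently. This is an explicit cubic polynomial in the numbers $\Theta(x_i)$. Put

$$\chi(x)=\Theta\big(1-2(1-V(x))/\gamma_0\big).$$

In the NO case, $\chi\equiv0$. In the YES case, let $\sigma^*\in\{\pm1\}^m$ be a satisfying assignment. Then $\chi=1$ whenever $\sigma^*_ix_i\ge1$ for all $i\le m$.

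Write $|v|_{\mathcal C}$ for the norm of $v$ restricted to the variables of a clause $\mathcal C$. For unit vectors $v_1,\dots,v_l$, Cauchy–Schwarz and the occurrence bound give

$$|\nabla^lV[v_1,\dots,v_l]|\le\frac Cm\sum_{\mathcal C}|v_1|_{\mathcal C}\le\frac C{\sqrt m}.$$

Hence

$$\|\nabla^l\chi\|\le C/\sqrt m\qquad(1\le l\le K). \tag{15}$$

**Lemma D.1.** *Let $0<\mathfrak h\le1$, and let $\bar\varepsilon$ be a bounded, smooth, Lipschitz error that vanishes for $t\le t_1$, where $0<t_1<T$. In the YES case, the model with error $(1-\chi)\bar\varepsilon$ satisfies $D_{\mathfrak h}\le C_0m/\mathfrak h$, where $C_0$ depends only on $t_1$ and $T$.*

*Proof.* Under $P_x$ the coordinates are independent. Coordinate $i$ equals $e^{-\mathfrak ht}(x_i+\mathcal N_t)$, where $\mathcal N_t=\sqrt{2\mathfrak h}\int_0^te^{\mathfrak ht'}\mathrm dW_{t'}$. By Doob's inequality, $\sup_t|\mathcal N_t|\le2e^T$ with probability at least $3/4$.

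Add to $W$ the constant drift $\sigma_i^*(|x_i|+3e^T)/(t_1\sqrt{2\mathfrak h})$ on $[0,t_1]$. On the event above, the shifted coordinate multiplied by $\sigma_i^*$ is at least $1$ throughout $[t_1,T]$. The shift has KL divergence at most $C(1+x_i^2)/\mathfrak h$. By (6) and independence,

$$\log\frac1{w(x)}\le\frac C{\mathfrak h}\sum_{i\le m}(1+x_i^2).$$

Integrate against $\pi$ and apply Lemma B.1(b). ∎

### D.2 Proof of Theorem 5.2

Use the constants of Appendix C, and take $C_0$ for $t_1=t_0$. Consider a formula with $m_0$ variables. Since $\mathfrak hn\ge d^{1-\gamma}/(2\log d)$, we can choose $d=m_0^{O(1)}$ with $\kappa\mathfrak hn/C_0\ge m_0$ and $\rho\ge1$. Take disjoint copies of the formula, which preserves both cases, until

$$\frac{\kappa\mathfrak hn}{2C_0}\le m\le\frac{\kappa\mathfrak hn}{C_0}.$$

Draw the signs of $\phi$, and output $s=-x+(1-\chi)\varepsilon^0$, where $\varepsilon^0$ is (10) at $\theta=0$. This is an explicit network with activations $\sin$, $\cos$, $\Theta$, $\Theta'$ and $z\mapsto(1+z)^{-1/2}$ on $z\ge0$.

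With probability $1-o(1)$, the conclusion of Lemma C.1 holds. Since $|\varepsilon^0|\le C\rho\le C\sqrt m$, the bound (15) then places $s$ in $\mathcal M(K,M)$ for a constant $M$.

In the NO case, Lemma C.1 gives $D_{\mathfrak h}\ge4\kappa n$. In the YES case, Lemma D.1 gives $D_{\mathfrak h}\le\kappa n$. An estimate within $\kappa n$ separates the two cases, and repetition amplifies the success probability. ∎

### D.3 Proof of Theorem 5.3

Let $\mu(t)=e^{-t}\Theta(t/t_1-2)$, which vanishes for $t\le t_1$. As $t_1\to0$ and $T\to\infty$, both $\int_0^Te^{-t}\mu\,\mathrm dt$ and $\int_0^T\mu^2\,\mathrm dt$ tend to $1/2$. Fix rational $t_1$ and $T$ with

$$2\Big(\int_0^Te^{-t}\mu\,\mathrm dt\Big)^2\ge(1-\delta)\int_0^T\mu^2\,\mathrm dt,\qquad\int_0^T\mu^2\,\mathrm dt\ge\frac25 .$$

Take $d=\lceil3C_0/\delta\rceil m$ and

$$s(x,t)=-x+\mu(t)(1-\chi(x))\,\mathbf 1,$$

where $\mathbf 1\in\mathbb R^d$ is the all-ones vector. This is an explicit network, with $\exp$ as an additional activation. By (15) and $d=O(m)$, it lies in $\mathcal M(K,M)$ for a constant $M$.

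We have $\mathbb E_\pi V=7/8$, and $V$ is $C/\sqrt m$-Lipschitz. Since $\chi=0$ wherever $V\le15/16$, Gaussian concentration gives $\pi(\chi\ne0)=o(1)$. In both cases, therefore,

$$\mathcal L=(1-o(1))\,d\int_0^T\mu^2\,\mathrm dt\ge d/3$$

for all sufficiently large formulas.

In the NO case the sampler is linear. Its output is $\mathcal N(\bar\mu\mathbf 1,I_d)$ with $\bar\mu=2\int_0^Te^{-t}\mu\,\mathrm dt$, so

$$D_1=d\bar\mu^2/2\ge(1-\delta)\mathcal L.$$

In the YES case, Lemma D.1 gives $D_1\le C_0m\le\delta d/3\le\delta\mathcal L$. The reduction is deterministic and runs in polynomial time. ∎
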